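# Spearman-Optimal Label Ranking from Few Pairwise Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ranking by pairwise comparison orders $m$ labels by consulting one model for each pair. When these models return the true preference probabilities, weighted voting is known to minimize the expected Spearman distance, at the price of $m(m-1)/2$ model evaluations. We extend this theorem to the entire trade-off between risk and evaluations. For all $m\ge2$ and $\varepsilon\ge0$, the number of evaluations that is necessary and sufficient to come within a factor $1+\varepsilon$ of the minimal risk is
$$\Theta\big(\min\{m^2,\ m\log m+m/\varepsilon\}\big).$$
In particular, the factor $1+O(1/\log m)$ needs no more evaluations, up to a constant, than sorting. A polynomial-time variant loses only a polylogarithmic factor. The dependence on $\varepsilon$ is quadratically better than that of plain sampling, and we show that this gain is impossible for preference relations that are merely transitive in the Łukasiewicz sense.

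## 1. Introduction

Many prediction problems ask for an ordering of alternatives instead of a single answer. In *label ranking*, each instance determines a probability distribution over the rankings of $m$ labels, and the learner has to predict a ranking with small expected loss. A standard approach is *ranking by pairwise comparison* (RPC). It trains one binary model for each pair of labels and passes their outputs to a ranking procedure.

The main justification of RPC is Theorem 5 of Brinker, Fürnkranz and Hüllermeier (2007); see also Hüllermeier et al. (2008). It says that, if the pairwise models are exact, sorting the labels by their weighted votes minimizes the expected Spearman distance. The same authors point out a drawback: every prediction consults quadratically many models. The QuickSort procedure of Ailon and Mohri (2008) consults only $O(m\log m)$ of them, but it can double the risk.

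This paper determines what is possible between these two results. We keep the loss and the assumption of the original theorem, and prove that $\Theta(\min\{m^2,\,m\log m+m/\varepsilon\})$ evaluations are necessary and sufficient for the factor $1+\varepsilon$. The guarantee has no additive term and holds for every distribution over rankings.

Section 2 states the problem, and Section 3 describes our ranking procedure. Section 4 proves the upper and lower bounds and discusses transitivity and running time. Section 5 reviews earlier work and the ideas we take from it.

### 1.1 Notation

Labels are identified with $1,\dots,m$. A ranking is a permutation $\tau\in\mathcal S_m$, where $\tau(i)$ is the position of label $i$, and we also regard it as a vector in $\mathbb R^m$. The norm $\|\cdot\|$ is Euclidean, and $x_+=\max\{x,0\}$. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. The constants in $O$, $\Omega$ and $\Theta$ are absolute as well.

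## 2. Ranking from Pairwise Probabilities

We fix an instance and let $\mathbb P$ be its distribution over rankings. Our guarantees hold for each instance, and hence also on average over instances. Put
$$p_{ij}=\mathbb P(\tau(i)<\tau(j)),\qquad s_i=m-\sum_{j\ne i}p_{ij}=\mathbb E\,\tau(i).$$
Since all rankings have the same norm, the Spearman risk of a prediction $\sigma$ is
$$R(\sigma)=\mathbb E\|\sigma-\tau\|^2=2\|\sigma\|^2-2\langle\sigma,s\rangle. \tag{1}$$
Let $R^*=\min_\sigma R(\sigma)$. From $\langle\sigma,s\rangle=\sum_is_i+\sum_{\sigma(i)<\sigma(j)}s_j$ we obtain
$$R(\sigma)-R^*=2\sum_{\sigma(i)<\sigma(j)}(s_i-s_j)_+, \tag{2}$$
which expresses the known optimality of sorting by $s$, that is, of weighted voting. We study the following problem.

> **Given:** a tolerance $\varepsilon\ge0$ and access to the pairwise models. A *query* names a pair $i,j$ and returns $p_{ij}$.
>
> **Find:** a ranking $\hat\sigma$ with $\mathbb E R(\hat\sigma)\le(1+\varepsilon)R^*$.

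Procedures may be adaptive and randomized. A procedure is *$\varepsilon$-optimal* if it meets this requirement for every $\mathbb P$. Let $Q(m,\varepsilon)$ be the infimum, over $\varepsilon$-optimal procedures, of the worst-case expected number of queries. We read $1/0$ as $\infty$.

| procedure | risk factor | queries |
|---|---|---|
| weighted voting (Brinker et al., 2007) | $1$ | $m(m-1)/2$ |
| QuickSort (Ailon and Mohri, 2008) | $2$ | $O(m\log m)$ |
| averaged QuickSort runs, $\varepsilon\le 1$ | $1+\varepsilon$ | $O(\varepsilon^{-2}m\log m)$ |
| **this work** (optimal) | $1+\varepsilon$ | $\Theta(\min\{m^2,\,m\log m+m/\varepsilon\})$ |

Table 1: Guarantees for the Spearman risk. The two middle rows follow from the analysis of Ailon and Mohri, as explained in Section 4.2.2.

## 3. Label Ranking by Estimated Votes

The procedure has a parameter $k\ge1$, which will be of order $1/\varepsilon$. It finds a rough ranking, bounds how far each label tends to move away from it, and groups the pairs accordingly. In each group it fits the unseen probabilities to a sample, and then corrects the fit with a fresh sample.

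**Step 1: A rough ranking.** Run QuickSort with uniformly random pivots, placing label $i$ before pivot $j$ with probability $p_{ij}$, independently for each comparison. Call the result $\pi$, and rename the labels so that $\pi$ is the identity. For a pair $e=\{i,j\}$ with $i<j$, define
$$d_e=j-i,\qquad F_\tau(e)=\mathbf 1[\tau(j)<\tau(i)],\qquad q_e=\mathbb E F_\tau(e)=p_{ji}.$$
We also write $q_{ij}=q_{ji}=q_e$. The *displacement* of label $i$ is $\delta_i=\tau(i)-i$. Note that
$$s_i=i+\sum_{j>i}q_{ij}-\sum_{j<i}q_{ij}. \tag{3}$$

**Step 2: Radii.** For each power of two $\ell\le m$, cut the labels into consecutive blocks of length $\ell$, ignoring an incomplete last block. Draw a uniformly random pivot from each block and query it against all labels at distance less than $8\ell$.

If $d_e\le3$, then $q_e$ is now known, and we set $u_e=q_e$. Otherwise, for $e=\{i,j\}$ with $i<j$, choose $\ell$ with $4\ell\le d_e<8\ell$. The interval $[i+\ell,j-\ell]$ contains a block of length $\ell$. Let $v$ be the pivot of the first such block, and set $u_e=q_{iv}+q_{vj}$. Define nonnegative radii by
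$$\rho_i^2=2\sum_{e\ni i}d_eu_e,\qquad r^2=\frac1m\sum_i\rho_i^2 .$$
If $r=0$, stop and return $\hat s=\hat\sigma=\pi$.

**Step 3: Groups.** The *class* of label $i$ is the least integer $a\ge0$ with $\rho_i\le2^ar$. The class of a pair is the larger class of its two labels. The *scale* of a pair $e$ of class $a$ is the least $T\in\{1,2,4,\dots\}$ with $d_e\le2^arT$. The pairs of class $a$ and scale $T$ form a *group* $G$, with parameters
$$\rho=2^ar,\qquad d=\rho T,\qquad h=\rho\sqrt T,\qquad \omega=(2^{-a}T^{-1/8})^{1/3},\qquad N=mk\omega .$$

Let $V=\{i:\rho_i\le\rho\}$. A distribution $\mathbb P'$ on $\mathcal S_m$, with expectation $\mathbb E'$, is *admissible* if $\mathbb E'\delta_i^2\le\rho^2$ for all $i\in V$. Define the polytope
$$K=\{(\mathbb E'F_\tau(e))_{e\in G}:\ \mathbb P'\text{ admissible}\}.$$
Lemma 3 will show that $K$ always contains the true vector $(q_e)_{e\in G}$.

A *window* is an interval $[th,(t+1)h)$ with $t\in\mathbb Z$. For a label $i$ and a window $W$, the *cell* $(i,W)$ consists of the pairs $\{i,j\}\in G$ with $j\in W$. Empty cells are ignored. Every pair of $G$ belongs to two cells.

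**Step 4: Estimation within a group.** If $N\ge|G|$, query all of $G$ and set $\tilde q_e=q_e$. Otherwise put $\theta=N/|G|$. A *sample* includes each pair of $G$ independently with probability $\theta$. If $T\ge N/m$, set $M=0$ and $Z=\emptyset$, and carry out only (c) below. In the remaining case, which we call the *main case*, carry out all three parts.

- **(a) Fit.** Query three independent samples. For each of them, select by a fixed rule a vector of $K$ that agrees with $q$ on that sample. Let $M$ be the coordinatewise median of the three vectors.
- **(b) Locate the errors.** Query a fourth sample $S$. Among the unions of at most $J=\lceil mT^{1/4}\rceil$ cells, choose a set $Z$ that minimizes $\sum_{e\in S\setminus Z}(q_e-M_e)^2$.
- **(c) Correct.** Put $\theta_e=\min\{1,N/|Z|\}$ for $e\in Z$, and $\theta_e=\theta$ otherwise. Select each $e$ independently with probability $\theta_e$. For a selected pair, query it and set $\tilde q_e=M_e+(q_e-M_e)/\theta_e$. For the other pairs, set $\tilde q_e=M_e$.

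**Step 5: Voting.** Compute $\hat s$ from (3) with $\tilde q$ in place of $q$. Return a ranking $\hat\sigma$ that sorts the labels by increasing $\hat s_i$.

## 4. Formal Analysis

We count the queries in Section 4.1 and bound the risk in Section 4.2. Section 4.3 proves the matching lower bound. Section 4.4 examines the assumption on the probabilities and the running time.

### 4.1 Complexity

**Theorem 1** *The procedure makes $O(m\log m+mk)$ queries in expectation.*

*Proof:* The outcomes of all comparisons in Step 1 may be drawn in advance, which gives a tournament. On every tournament, randomized QuickSort makes $O(m\log m)$ comparisons in expectation (Ailon and Mohri, 2008). Step 2 makes at most $16m$ queries for each $\ell$. A group needs at most $6N=6mk\omega$ queries in expectation. Finally, $\sum_{a,T}\omega$ is a product of two convergent geometric series. $\square$

### 4.2 Risk Minimization

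#### 4.2.1 Preliminaries

Throughout, the $\xi_e$ are independent uniform signs. We use three standard facts; see Ledoux and Talagrand (1991) and Vershynin (2018).

**(F1)** If $\mathcal F\subseteq\{0,1\}^A$ has VC dimension at most $v$, where $v\ge1$, then for every $c\in\mathbb R^A$,
$$\mathbb E\max_{f\in\mathcal F}\Big|\sum_e\xi_ec_ef_e\Big|\lesssim\sqrt v\,\|c\|.$$
This is Dudley's entropy bound, combined with the bound $(2/\eta)^{O(v)}$ on the $\eta$-covering number of $\mathcal F$ in $L^2(\nu)$ for the probability measure $\nu_e\propto c_e^2$. It applies to the vectors $F_\tau$ on any set $A$ of pairs involving at most $v$ labels. Indeed, no ranking produces a directed cycle, so a shattered set of pairs is a forest.

**(F2)** (Bounded differences.) If changing $\xi_e$ changes a function $Y(\xi)$ by at most $2|c_e|$, then $\Pr(Y>\mathbb EY+t\|c\|)\le e^{-t^2/2}$ for $t\ge0$.

**(F3)** (Symmetrization and contraction.) Let the $\chi_e$ be independent Bernoulli variables with mean $\theta$, independent of $\xi$. For a bounded set $K$ and fixed vectors $q$ and $w\ge0$,
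$$\mathbb E\sup_{q'\in K}\sum_e(\theta-\chi_e)w_e|q'_e-q_e|\le2\,\mathbb E\sup_{q'\in K}\sum_e\xi_e\chi_ew_eq'_e .$$

The first lemma reduces risk minimization to the estimation of $s$.

**Lemma 1** *If $\hat\sigma$ sorts the labels by increasing $\hat s_i$, then $\sqrt{R(\hat\sigma)}\le\sqrt{R^*}+2\|\hat s-s\|$.*

*Proof:* Let $\sigma^*$ be optimal. The rearrangement inequality gives $\langle\hat\sigma-\sigma^*,\hat s\rangle\ge0$. By (1),
$$R(\hat\sigma)-R^*=2\langle\sigma^*-\hat\sigma,s\rangle\le2\|\sigma^*-\hat\sigma\|\,\|s-\hat s\|.$$
The triangle inequality in $L^2(\mathbb P)$ gives $\|\sigma^*-\hat\sigma\|\le\sqrt{R^*}+\sqrt{R(\hat\sigma)}$. If this sum is zero there is nothing to prove, and otherwise we divide by it. $\square$

#### 4.2.2 The rough ranking and the radii

The next lemma is the bipartite loss identity of Ailon and Mohri (2008), stated for positions.

**Lemma 2** *In the original labeling, $\mathbb E\pi=s$ and $\mathbb ER(\pi)\le2R^*$.*

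*Proof:* Fix the tournament of comparison outcomes, with an arc $i\to j$ if $i$ is to precede $j$. QuickSort reverses an arc exactly when its ends are separated by a pivot that forms a directed triangle with them. As long as the three vertices of a directed triangle lie in one subproblem, each is equally likely to become the pivot. Hence the triangle causes the reversal of each of its three arcs with the same probability. Reversing all three arcs changes no in-degree, so the expected position of $i$ is one plus its in-degree.

Averaging over the tournament gives $\mathbb E\pi=s$. By (1), $\mathbb ER(\pi)=2(\|\pi\|^2-\|s\|^2)=2\,\mathbb E\|\tau-s\|^2\le2R^*$. $\square$

In particular, the average of $t$ independent runs estimates $s$ with mean squared error at most $R^*/t$. Together with Lemma 1, this gives the third row of Table 1.

**Lemma 3** *For every outcome of Steps 1 and 2 and every label $i$, we have $\mathbb E_{\tau\sim\mathbb P}\,\delta_i^2\le\rho_i^2$. Moreover, $\mathbb E[mr^2]\le516\,R^*$.*

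*Proof:* If $i<v<j$ and $\tau$ inverts $\{i,j\}$, then it inverts $\{i,v\}$ or $\{v,j\}$. Hence $q_e\le u_e$ for all $e$. Label $i$ is inverted with at least $|\delta_i|$ labels on one side of it, and their distances from $i$ are distinct positive integers. Therefore $\delta_i^2\le2\sum_{e\ni i}d_eF_\tau(e)$. Taking expectations proves the first claim.

Now fix $\pi$. For $d_e\ge4$, averaging over the pivot gives $\mathbb E[d_eu_e]\le8\sum_v(q_{iv}+q_{vj})$, where $v$ runs through the chosen block. A given pair $f$ occurs in this sum only if $e$ extends $f$ at one end and $d_e<8d_f$. There are at most $16d_f$ such pairs $e$. Hence
$$\mathbb E\sum_ed_eu_e\le129\sum_ed_eq_e.$$
By (1) and (3), $R(\pi)=2\sum_ed_eq_e$. Since $mr^2=4\sum_ed_eu_e$, Lemma 2 completes the proof. $\square$

If $r=0$, the lemma shows that $s=\pi$, so the procedure is exact.

#### 4.2.3 The error within a group

Condition on Steps 1 and 2, and fix a group $G$. Each label has at most $d$ partners in $G$ on either side. Each pair contains a label of class $a$, and there are at most $4^{1-a}m$ such labels. Thus
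$$|G|\le md\cdot\min\{1,\ 8\cdot4^{-a}\}. \tag{4}$$

If $T>1$, every $e\in G$ has $d_e>d/2$. An inversion of $i<j$ forces $\delta_i-\delta_j>j-i$, so
$$T>1,\quad\{i,j\}\in G,\quad F_\tau(\{i,j\})=1\quad\Longrightarrow\quad\max\{|\delta_i|,|\delta_j|\}>d/4. \tag{5}$$
By Markov's inequality,
$$K\subseteq[0,\beta]^G,\qquad\text{where }\beta=32/T^2.$$
This inclusion also holds for $T=1$.

In the main case, $T<N/m<|G|/m\le\min\{d,m\}$. Hence $T<m$ and $h\ge\rho>1$. A cell then contains at most $2h$ pairs, and each label has at most $2\sqrt T+2\le4\sqrt T$ cells. Define
$$\Lambda(c)=\sum_{i\in V}\max_W\sum_{e\in(i,W)}c_e^2\ \le\ 2\|c\|^2 .$$

The next lemma bounds the complexity of $K$. The idea is that, once we know roughly where a far-moving label lands, few of its comparisons remain undetermined.

**Lemma 4** *In the main case, every $c\in\mathbb R^G$ satisfies*
$$\mathbb E\sup_{q'\in K}\Big|\sum_e\xi_ec_eq'_e\Big|\lesssim\frac{\sqrt m}{T}\Big(T^{-1/4}\|c\|+\sqrt{\Lambda(c)}\Big).$$

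*Proof:* For $T<64$ this follows from (F1), since $K$ lies in the convex hull of the vectors $F_\tau$. Let $T\ge64$, so that $h\le d/8$.

*Types.* The *type* of $\tau$ is the vector $z\in\mathbb Z^V$ obtained by rounding each $\delta_i/h$ toward zero. Thus $|\delta_i-hz_i|<h$ and $h|z_i|\le|\delta_i|$. Put
$$U_z=\{i\in V:z_i\ne0\},\qquad X_z=\{i\in V:h|z_i|\ge d/8\}\subseteq U_z .$$
Let $G_z$ consist of the pairs of $G$ that meet $X_z$. By (5), $F_\tau$ vanishes on $G\setminus G_z$. We split $G_z$ into three parts:

1. The pairs with both labels in $U_z$.
2. The set $A_z$ of pairs $\{i,j\}$ with $i\in X_z$, $j\notin U_z$ and $|i+hz_i-j|\le2h$. It is covered by at most five cells for each $i\in X_z$.
3. The remaining pairs. Here $i\in X_z$, $j\notin U_z$, and $\tau(i)-\tau(j)$ differs from $i+hz_i-j$ by less than $2h$. So $z$ determines $F_\tau$ on these pairs.

Define
$$\alpha_z^2=\sum_{e\in G_z}c_e^2,\qquad\gamma_z^2=\sum_{e\in A_z}c_e^2,\qquad Y_z=\max_{\tau\text{ of type }z}\Big|\sum_{e\in G}\xi_ec_eF_\tau(e)\Big| .$$
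We apply (F1) to the first two parts and the Cauchy–Schwarz inequality to the third. This gives
$$\mathbb EY_z\lesssim(\sqrt{|U_z|}+1)\,\alpha_z+\sqrt m\,\gamma_z .$$

*A bound for all types at once.* Let $H_z=\|z\|_1\ln T+3m/T$. Then
$$\sum_ze^{-H_z}\le e^{-3m/T}\Big(1+\frac2{T-1}\Big)^m\le1 .$$
Let $\Xi$ be the least nonnegative number such that $Y_z\le\mathbb EY_z+\alpha_z(\sqrt{2H_z}+\Xi)$ for all types $z$. By (F2) and the union bound, $\Pr(\Xi>t)\le e^{-t^2/2}$, so $\mathbb E\,\Xi\lesssim1$. Since $H_z\ge|U_z|$ and $H_z\ge1$, all types satisfy
$$Y_z\lesssim(1+\Xi)\,\alpha_z\sqrt{H_z}+\sqrt m\,\gamma_z. \tag{6}$$

*Averaging over types.* Let $\mathbb P'$ be admissible, and let $z$ be the type of $\tau\sim\mathbb P'$. Markov's inequality gives $\mathbb P'(i\in X_z)\le64/T^2$. Hence
$$\mathbb E'\alpha_z^2\le128\,\|c\|^2/T^2,\qquad\mathbb E'\gamma_z^2\le320\,\Lambda(c)/T^2 .$$
Moreover, $|z_i|\le z_i^2\le\delta_i^2/h^2$ implies $\mathbb E'\|z\|_1\le m/T$, and so $\mathbb E'H_z\lesssim m/\sqrt T$. For the vector $q'$ induced by $\mathbb P'$, (6) and Cauchy–Schwarz now give
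$$\Big|\sum_e\xi_ec_eq'_e\Big|\le\mathbb E'Y_z\lesssim\frac{\sqrt m}T\Big((1+\Xi)\,T^{-1/4}\|c\|+\sqrt{\Lambda(c)}\Big).$$
The right-hand side does not depend on $\mathbb P'$. Take the supremum over $\mathbb P'$ and then the expectation over $\xi$. $\square$

We now show that the fit is accurate, and that its error can be made smaller still by removing a few cells. Put $B=m/(\theta T^2)$, and note that
$$m\sqrt T\,\beta^2\lesssim\theta B\,T^{-3/2}. \tag{7}$$

**Lemma 5** *In the main case,*
$$\mathbb E\sum_{e\in G}(M_e-q_e)^2\lesssim B,\qquad\mathbb E\sum_{e\in G\setminus Z}(M_e-q_e)^2\lesssim B\,T^{-1/8}.$$

*Proof:* Let $\chi$ be the indicator vector of one sample in (a), and let $\hat q\in K$ be the vector selected for it. Put $b_e=\mathbb E|\hat q_e-q_e|\le\beta$. We have $\chi_e|\hat q_e-q_e|=0$ for every $e$. So (F3) gives, for every fixed $w\ge0$,
$$\theta\langle w,b\rangle\le2\,\mathbb E\sup_{q'\in K}\sum_e\xi_e\chi_ew_eq'_e. \tag{8}$$
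Apply Lemma 4 to the coordinatewise product $c=\chi w$, and use Jensen's inequality. This yields
$$\langle w,b\rangle\lesssim\sqrt B\,\Big(T^{-1/4}\|w\|+\sqrt{\mathbb E\Lambda(\chi w)/\theta}\Big). \tag{9}$$
The vector $b$ is not random, so we may take $w=b$. Since $\mathbb E\Lambda(\chi b)\le2\theta\|b\|^2$, we obtain $\|b\|^2\lesssim B$.

*Removing the heavy cells.* Let $Z_0$ be the union of the $J$ cells with the largest sums $\sum b_e^2$, or of all cells if there are fewer. Let $w$ equal $b$ outside $Z_0$ and zero on $Z_0$. In every cell, $\sum w_e^2\le2\|b\|^2/J$.

For a given cell, let $Y=\sum\chi_ew_e^2$ and $\mu=\mathbb EY$. Then $\mu\lesssim\theta B/(mT^{1/4})$ and $\operatorname{Var}Y\le\beta^2\mu$. If $\mu>0$, the inequality $(Y-2\mu)_+\le(Y-\mu)^2/(4\mu)$ gives $\mathbb E(Y-2\mu)_+\le\beta^2/4$. This bound is trivial for $\mu=0$.

The maximum of $Y$ over the cells of one label is at most $2\max\mu+\sum(Y-2\mu)_+$. Summing over the labels and using (7), we get
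$$\mathbb E\Lambda(\chi w)\lesssim\theta BT^{-1/4}+m\sqrt T\beta^2\lesssim\theta BT^{-1/4}.$$
Since $\langle w,b\rangle=\|w\|^2$ and $\|w\|\lesssim\sqrt B$, inequality (9) gives
$$\sum_{e\notin Z_0}b_e^2\lesssim BT^{-1/8}. \tag{10}$$

*The median.* Let $x_1,x_2,x_3$ be the absolute errors of the three fitted vectors at $e$. At least two of them are at least $|M_e-q_e|$. By independence,
$$\mathbb E(M_e-q_e)^2\le\mathbb E(x_1x_2+x_1x_3+x_2x_3)=3b_e^2. \tag{11}$$
This proves the first claim.

*The choice of $Z$.* Condition on $M$. For a candidate set $Z'$ in (b), put $L(Z')=\sum_{e\in G\setminus Z'}(M_e-q_e)^2$, and let $\hat L(Z')$ be the same sum restricted to the sample $S$. Each term is at most $\beta^2$, and $1-e^{-x}\ge x/2$ on $[0,1]$. Therefore
$$\mathbb E\exp\Big(\frac{\theta L(Z')/2-\hat L(Z')}{\beta^2}\Big)\le1 .$$
There are at most $2^{4m\sqrt T}$ candidates. Summing over them and applying Jensen's inequality gives
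$$\mathbb E\max_{Z'}\big(\theta L(Z')/2-\hat L(Z')\big)\le4m\sqrt T\beta^2.$$
The set $Z_0$ is a candidate, so $\hat L(Z)\le\hat L(Z_0)$. Hence
$$\tfrac\theta2\,\mathbb EL(Z)\le\theta L(Z_0)+4m\sqrt T\beta^2 .$$
Now average over $M$ and apply (7), (10) and (11). $\square$

**Lemma 6** *Every group satisfies $\ \mathbb E\sum_{e\in G}(\tilde q_e-q_e)^2\lesssim\omega\,mr^2/k^2$.*

*Proof:* Put $\varphi=|G|/(md)\le1$. We show that
$$\mathbb E\sum_{e\in G}(\tilde q_e-q_e)^2\lesssim\frac{m^3\rho^2}{N^2}\,\varphi^{3/2}\,T^{-1/8}. \tag{12}$$
This suffices, because (4) gives $\rho^2\varphi^{3/2}T^{-1/8}\lesssim r^2\omega^3$, and $N=mk\omega$.

If $N\ge|G|$, there is no error. Otherwise, given $M$ and $Z$, the estimate $\tilde q_e$ has mean $q_e$ and variance $(q_e-M_e)^2(1/\theta_e-1)$.

If $T\ge N/m$, these variances sum to at most
$$\frac{|G|^2\beta^2}{N}\lesssim\frac{\varphi^2m^2\rho^2}{T^2N}\le\frac{\varphi^2m^3\rho^2}{TN^2},$$
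which implies (12).

In the main case, they sum to at most
$$\frac{|Z|}N\sum_{e\in G}(q_e-M_e)^2+\frac{|G|}N\sum_{e\in G\setminus Z}(q_e-M_e)^2 .$$
We have $|Z|\le|G|=\varphi md$ and $|Z|\le2hJ\le4mdT^{-1/4}$. The geometric mean of these bounds gives $|Z|\le2md\sqrt\varphi\,T^{-1/8}$. Also $|G|\le md\sqrt\varphi$. By Lemma 5, the expected sum is therefore $O(B\,md\sqrt\varphi\,T^{-1/8}/N)$. Substituting $B=\varphi m^2d/(NT^2)$ and $d=\rho T$ gives (12). $\square$

#### 4.2.4 Spearman risk

**Theorem 2** *There is an absolute constant $C$ such that, for every $\mathbb P$ and every $k\ge1$,*
$$\mathbb E\hat s=s,\qquad\mathbb E\|\hat s-s\|^2\le\frac{C^2R^*}{k^2},\qquad\mathbb ER(\hat\sigma)\le\Big(1+\frac{2C}k\Big)^2R^* .$$

*Proof:* Condition on all random choices except those in Step 4(c). The errors $\tilde q_e-q_e$ are then independent and have mean zero. Each enters two coordinates of (3), with coefficients $1$ and $-1$. Hence $\hat s$ is unbiased, and Lemmas 6 and 3 give
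$$\mathbb E\|\hat s-s\|^2=2\,\mathbb E\sum_e(\tilde q_e-q_e)^2\lesssim\frac{\mathbb E[mr^2]}{k^2}\sum_{a,T}\omega\lesssim\frac{R^*}{k^2}.$$
The last claim follows from Lemma 1 and Minkowski's inequality. $\square$

### 4.3 Connections with Voting Theory

If $\mathbb P$ is the empirical distribution of an electorate, weighted voting is the Borda count, and a query returns the result of one head-to-head contest. Theorems 1 and 2 thus bound the number of contests needed to approximate the Borda ranking, whatever the size of the electorate. We now show that two voters already make this number necessary.

**Theorem 3** *For all $m\ge2$ and $\varepsilon\ge0$,*
$$Q(m,\varepsilon)=\Theta\big(\min\{m^2,\ m\log m+m/\varepsilon\}\big).$$
*The lower bound holds even if $\mathbb P$ is known to be uniform on at most two rankings.*

*Proof:* For the upper bound, either query all pairs, or apply Theorems 1 and 2 with $k$ a sufficiently large constant multiple of $1+1/\varepsilon$.

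If $\mathbb P$ is a point mass, then $R^*=0$. An $\varepsilon$-optimal procedure must then identify the ranking with probability one from binary answers. Hence $Q(m,\varepsilon)\ge\log_2m!$.

It remains to prove the bound $\Omega(\min\{m^2,m/\varepsilon\})$. Put
$$k=\big\lfloor\min\{m/2,\ 1/(1024\varepsilon)\}\big\rfloor.$$
We may assume $m\ge16$ and $k\ge1$, since the sorting bound covers the other cases.

*The voters.* Fix disjoint sets $A_1,\dots,A_k$, each of $g=\lfloor m/(2k)\rfloor\ge m/(4k)$ labels. Call the other $n\ge m/2$ labels *free*. Each free label independently receives a hidden value $t_i$, which is $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,k\}$. Let $I_t=\{i:t_i=t\}$. The two voters rank the labels as
$$I_0,\ I_1A_1,\ \dots,\ I_kA_k\qquad\text{and}\qquad I_kA_k,\ \dots,\ I_1A_1,\ I_0 .$$
Within each set, the first voter uses increasing order and the second decreasing order.

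Then $p_{ij}=1$ for $i\in I_t$ and $j\in A_t$, and all other contests are tied. So a query either reveals nothing or tests one equation $t_i=t$ with $t\ge1$. A free label has $s_i=(m+1)/2$ if $t_i=0$, and $s_i=(m+1-g)/2$ otherwise.

*The excess risk.* Suppose a procedure makes at most $nk/8$ queries in expectation. Call a free label *open* if, at termination, it has undergone at most $k/2$ tests, all of them negative. A label in $I_0$ is open unless it was tested more than $k/2$ times. The number $U$ of open labels therefore satisfies
$$\mathbb EU\ge n/2-n/4\ge m/8 .$$
By convexity, $\mathbb E\binom U2\ge m^2/256$.

Given the procedure's random bits and all answers, the $t_i$ are still independent. For an open label, the conditional probability of $t_i\ne0$ lies in $[1/3,1/2]$. Suppose the output places an open label $i$ before an open label $j$. With conditional probability at least $1/6$ we have $t_i=0\ne t_j$, and then this pair contributes $g$ to (2). Hence
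$$\mathbb E[R(\hat\sigma)-R^*]\ge\frac g6\cdot\frac{m^2}{256}\ge\frac{m^3}{6144\,k}.$$
This is positive and at least $\varepsilon m^3/6$. On the other hand, averaging (1) over all $\sigma$ shows that $R^*\le m(m^2-1)/6$. So the procedure is not $\varepsilon$-optimal, and $Q(m,\varepsilon)\ge mk/16$. $\square$

### 4.4 Scope of the Result

#### 4.4.1 Transitivity is not enough

Brinker et al. (2007, Theorem 6) show that pairwise probabilities satisfy the Łukasiewicz transitivity condition
$$p_{il}\ge p_{ij}+p_{jl}-1. \tag{13}$$
Our procedure uses more than this, namely that the $p_{ij}$ come from one distribution over rankings. To see that (13) alone does not suffice, consider any relation with values in $[0,1]$ and $p_{ij}+p_{ji}=1$. Define $s_i=m-\sum_{j\ne i}p_{ij}$, and define $R$ by the right-hand side of (1). Both (2) and the bound $R^*<m^3/6$ remain valid.

**Theorem 4** *A procedure that is $\varepsilon$-optimal for all such relations satisfying (13) needs $\Omega(\min\{m^2,m/\varepsilon^2\})$ queries in expectation.*

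*Proof:* For an integer $k\le m/2$, take $A_1,\dots,A_k$ and the $n$ free labels as above. For free $i$ and $j\in A_t$, put $p_{ij}=1/2+\zeta_{it}/6$, where the $\zeta_{it}$ are independent uniform signs. All other pairs are tied. All values lie in $[1/3,2/3]$, so (13) holds.

Suppose at most $nk/8$ queries are made in expectation. Now call $i$ open if at most $k/2$ of its signs have been revealed and their sum has absolute value at most $2\sqrt k$. The revealed sum is a martingale with second moment at most $k$. By Markov's inequality, the expected number of open labels is at least $n-n/4-n/4=n/2$.

Suppose the output places an open label $i$ before an open label $j$. The revealed signs contribute at least $-4\sqrt k$ to $6(s_i-s_j)/g$. The rest is conditionally a sum of at least $k$ independent uniform signs. By the central limit theorem, there are absolute constants $k_0$ and $c_0>0$ such that, for $k\ge k_0$, this sum exceeds $5\sqrt k$ with probability at least $c_0$. By (2), the expected excess risk is $\Omega(m^2g\sqrt k)=\Omega(m^3/\sqrt k)$.

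Take $k=\lfloor\min\{m/2,c_1/\varepsilon^2\}\rfloor$ with a sufficiently small constant $c_1>0$. If $k\ge k_0$, the procedure is not $\varepsilon$-optimal. If $k<k_0$, the claim follows from the sorting bound. $\square$

#### 4.4.2 Running time

Step 4 uses few queries, but we do not know how to carry it out in polynomial time. Part (a), as stated, is a linear program with $m!$ variables. A semidefinite relaxation avoids this at a polylogarithmic cost in queries.

**Theorem 5** *For rational pairwise probabilities and $0<\varepsilon\le1$, there is an $\varepsilon$-optimal procedure that makes $O(\varepsilon^{-1}m\log^{5/2}m)$ queries in expectation. Its expected running time is polynomial in $m$, $1/\varepsilon$ and the bit length of the answers.*

*Proof:* For a group $G$, put $\kappa=17\lceil\log_2m\rceil/T$. Consider the positive semidefinite $2m\times2m$ matrices $\Gamma$ whose diagonal entries all equal $2\kappa$. Let $K'$ be the set of their vectors of entries $(\Gamma_{i,m+j})_{\{i,j\}\in G,\,i<j}$.

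*The true vector lies in $K'$.* Take a balanced binary tree whose leaves are the positions in their natural order. Given $\tau$, let $x_i$ be the indicator vector of the nodes that have $\tau(i)$ in their right subtree. Let $y_j$ indicate the nodes that have $\tau(j)$ in their left subtree. These vectors have squared norm at most $\lceil\log_2m\rceil$, and $\langle x_i,y_j\rangle=\mathbf 1[\tau(j)<\tau(i)]$.

Put $\eta_i=\mathbf 1[|\delta_i|>d/4]$ if $T>1$, and $\eta_i=1$ if $T=1$. Then $\mathbb E\eta_i\le16/T^2$ for $i\in V$. For labels in $V$, define
$$x'_i=\big(\sqrt T\,\eta_ix_i,\ (1-\eta_i)x_i/\sqrt T\big),\qquad y'_j=\big(y_j/\sqrt T,\ \sqrt T\,\eta_jy_j\big),$$
and use zero vectors for the other labels. By (5), $\langle x'_i,y'_j\rangle=F_\tau(\{i,j\})$ for all $\{i,j\}\in G$ with $i<j$. So the expected Gram matrix of these $2m$ vectors has the entries $q_e$ in the required places, and its diagonal entries are at most $\kappa$.

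Raising the diagonal to $2\kappa$ gives a feasible matrix with all eigenvalues at least $\kappa$. After the sampled entries are fixed, the feasible set for the other off-diagonal entries therefore contains a ball of radius $\kappa/2$, and all its coordinates lie in $[-2\kappa,2\kappa]$. The ellipsoid method finds a point of this set in polynomial time (Grötschel et al., 1988).

*The error.* Grothendieck's inequality says that replacing signs by unit vectors increases the maximum of a bilinear form by at most an absolute factor. With the subgaussian maximal inequality over $4^m$ sign patterns, it gives
$$\mathbb E\sup_{q'\in K'}\sum_e\xi_ec_eq'_e\lesssim\kappa\sqrt m\,\|c\|.$$

Change Step 4 as follows. Use the budget $N=mk2^{-a/2}$. Whenever $N<|G|$, carry out (a) with $K'$ in place of $K$, and then (c) with $Z=\emptyset$. Inequality (8) with $w=b$ now gives $\|b\|^2\lesssim m\kappa^2/\theta$. By (11) and (4), the expected squared error of the group is at most
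$$\frac{3\|b\|^2}\theta\lesssim\frac{m\kappa^2|G|^2}{N^2}\lesssim\frac{2^{-a}\,mr^2\log^2m}{k^2}.$$

Since $1\le d_e<m$, each class has $O(\log m)$ nonempty groups. So the procedure makes $O(mk\log m)$ queries in expectation. As in Theorem 2, $\mathbb E\|\hat s-s\|^2\lesssim R^*\log^3m/k^2$. Choose $k$ of order $\varepsilon^{-1}\log^{3/2}m$ and apply Lemma 1. Rounding $r$ and $N$ up to integer powers of two changes only the constants and keeps all computations rational. $\square$

## 5. Related Work

Hüllermeier and Fürnkranz (2010) continue the study of risk minimization in RPC with all pairwise probabilities available. Park and Fürnkranz (2007) reduce the number of evaluations needed to find the top label, although the worst case remains quadratic. Dey (2017) proves quadratic query lower bounds for computing several tournament solutions exactly.

The closest earlier guarantee is that of Ailon and Mohri (2008), who build on Ailon, Charikar and Newman (2008). Step 1 and the argument for Lemma 2 are theirs. For the Kendall objective on tournaments, Ailon (2012) and Ailon, Begleiter and Ezra (2014) obtain the factor $1+\varepsilon$ with $m\cdot\mathrm{poly}(\log m,1/\varepsilon)$ queries. From this work we take the ideas of stratifying pairs by their distance in a reference ranking and of charging an inversion to a displaced label. Heckel et al. (2018) study approximate Borda rankings when a query returns one random comparison, which is less informative than the queries considered here. The lower bound in Theorem 3 is reminiscent of the one for sorting partial orders of bounded width (Daskalakis et al., 2011).

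Approximating a function and then sampling the residual is a classical method in numerical integration; see Novak (1988). Combining three independent interpolators to remove a logarithmic factor is due to Aden-Ali et al. (2024). Rawal and Zhivotovskiy (2026) sharpen that analysis, and Høgsgaard, Larsen and Zou (2026) study the median of three in regression. The VC dimension of rankings appears in Radinsky and Ailon (2011). Theorem 5 uses the max-norm approach of Srebro and Shraibman (2005), and a logarithmic factorization of order matrices like the one used by Hazan, Kale and Shalev-Shwartz (2012).

What we add to these tools is the construction of guaranteed radii (Lemma 3) and the localization of the fitting error (Lemmas 4 and 5). The radii make the error proportional to the minimal risk. The localization makes the contributions of the different scales summable, which gives a bound that is tight up to a constant.

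## 6. Conclusions

With exact pairwise probabilities, a ranking within a factor $1+\varepsilon$ of the minimal Spearman risk can be found with $\Theta(\min\{m^2,m\log m+m/\varepsilon\})$ model evaluations, and no fewer. Weighted voting attains the endpoint $\varepsilon=0$. Its quadratic cost is needed only when $\varepsilon=O(1/m)$.

The saving concerns prediction, since any of the pairwise models may still be consulted for some instance. We have not optimized the constants and make no empirical claim. Two questions remain open: whether the optimal number of queries can be attained in polynomial time, and how the trade-off changes when the pairwise models are only approximately correct.
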